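# Estimating a Small Entropy Norm: Extra Passes Help, Random Order Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy norm of a stream in which item $i$ occurs $m_i$ times is $F_H=\sum_i m_i\lg m_i$. For streams of at most $m$ items with $F_H\ge m/\Delta$, Chakrabarti, Do Ba and Muthukrishnan showed that the space needed to estimate it grows linearly with $\Delta$, up to polylogarithmic factors. We ask whether this cost can be lowered by reading the stream again, or by shuffling it.

For every fixed number of passes $p$, we show that estimation to relative error $\varepsilon\le 1/4$ takes
$$\Theta\big(\varepsilon^{-2}\,\Delta\,\lg^{(2p-1)}\Delta\big)$$
bits, where $\lg^{(r)}$ is the $r$-fold logarithm. This holds when $\lg^2m\le\Delta\le c\varepsilon^2m$ for a small constant $c$, and the universe has size between $m\Delta$ and $m^{O(1)}$. The upper bound holds for every order of the stream, and the lower bound holds even for a uniformly random order. In this range, each extra pass applies two more logarithms to the last factor, and shuffling saves at most a constant factor.

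## 1 Introduction

Consider a stream of at most $m$ items from $[n]=\{1,\dots,n\}$, in which item $i$ occurs $m_i$ times. Chakrabarti, Do Ba and Muthukrishnan [6] introduced its *entropy norm* $F_H=\sum_i m_i\lg m_i$. An item that occurs once contributes nothing, so $F_H$ can be far smaller than $m$, and it is then hard to estimate.

Call an algorithm an *$(\varepsilon,\Delta)$-estimator* if, whenever $F_H\ge m/\Delta$, its output is within $\varepsilon F_H$ of $F_H$ with probability at least $2/3$. The parameters $m,n,\varepsilon,\Delta$ are known in advance. The results of [6] are a one-pass estimator using $O(\varepsilon^{-2}\Delta\lg m\lg(mn))$ bits and a lower bound of $\Omega(\Delta)$.

For the empirical entropy, small values were first handled by relaxing the model, either with a second pass [6] or with a randomly ordered stream [9]. We determine what these two relaxations are worth for the entropy norm. In the *random-order* model an adversary chooses the frequencies, and the stream is then shuffled once. Every pass sees the same order, and the success probability is taken over the shuffle as well.

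Throughout, $0<\varepsilon\le1/4$, the number of passes $p$ is fixed, and constants may depend on $p$. We write $\lg^{(r)}$ for the $r$-fold iterate of $x\mapsto\max\{1,\log_2x\}$, and we always put $r=2p-1$. Both results below assume $\Delta\le c\varepsilon^2m$ for a small constant $c>0$.

First, we give (Theorem 2.3) a $p$-pass estimator for arbitrarily ordered streams that uses
$$O\big(\varepsilon^{-2}(\Delta\lg^{(2p-1)}\Delta+\lg^2m)+\lg n\big)$$
bits. The factor $\lg m\lg(mn)$ that multiplies $\Delta$ in [6] becomes $\lg\Delta$ with one pass and $\lg\lg\lg\Delta$ with two.

Second, we prove (Theorem 3.1) that $\Omega(\varepsilon^{-2}\Delta\lg^{(2p-1)}\Delta)$ bits are necessary even in the random-order model, provided that $n\ge m\Delta$ and $\Delta$ exceeds a constant. The two bounds match when, in addition, $\Delta\ge\lg^2m$ and $n\le m^{O(1)}$.

### 1.1 Background and Motivation

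Divided by the length of the stream, $F_H$ is the amount by which the empirical entropy falls short of that of a stream with no repetitions. A large $\Delta$ therefore describes a stream that is almost free of repetitions, and the task is to measure the few that it has.

For the algorithm, the difficulty is that about $\Delta/\varepsilon^2$ items must be watched, and we cannot afford to store their names. Almost all of them never recur, while a few may recur very often. We write $F_H$ as a weighted sum of set intersections along a binary tree. We search these intersections with short fingerprints and cancel the false matches in expectation.

For the lower bound, the difficulty is that cutting the stream in two does not help. When $m$ is much larger than $\Delta/\varepsilon^2$, a player holding half of one of our hard streams sees enough repetitions to estimate the answer alone. We must cut at all scales simultaneously. We must also combine the scales without losing a factor of $\lg m$, which would erase the iterated logarithm.

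### 1.2 Related Work and Comparison to Our Work

The estimator of [6], like that of Lall et al. [14], adapts the sampling method of Alon, Matias and Szegedy [1]. Ours uses the same telescoping weights. Later work concentrated on the empirical entropy [4, 11, 12]. An additive $\varepsilon/\Delta$ estimate of the entropy yields an $(\varepsilon,\Delta)$-estimator, but at a cost quadratic in $\Delta$. The random-oracle algorithm of Jayaram and Woodruff [12], used in this way, can be better than ours when $\Delta$ is very small.

The iterated logarithm comes from communication complexity. Sağlam and Tardos [18] proved that disjointness of $k$-element sets costs $\Theta(k\lg^{(r)}k)$ bits in $r$ rounds; see also Brody et al. [3]. With the reduction of [6], this gives our lower bound for constant $\varepsilon$ and adversarial order. Our growing fingerprints follow their upper bound. Pagh, Stöckel and Woodruff [16] proved one-way lower bounds of order $\Delta/\varepsilon^2$ for estimating intersection sizes. Liu [15], building on Hadar et al. [10], determined the one-way and unrestricted costs of estimating the correlation of sparse Bernoulli vectors. These two-party bounds do not cover long, randomly ordered streams.

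For random order, Chakrabarti, Cormode and McGregor [5] obtained lower bounds by partitioning a communication problem at random. Closer to our hard instances are the one-pass memory bounds for uniformity testing of Diakonikolas et al. [7], and Dinur's bound [8] for distinguishing sampling with and without replacement. Dinur's argument also uses many scales, and it is tight up to logarithmic factors. We know of no earlier random-order bound with the tight dependence on $\varepsilon$, $\Delta$ and a fixed number of passes.

Our lower bound borrows three devices. Revealing the two players' coordinates in opposite orders is standard in interactive information theory [13]. Charging many scales to one memory state is the idea of Braverman and Zamir [2]. Averaging over shifted and dilated dyadic grids comes from harmonic analysis [17]. Our main addition is an exact orthogonality between the contributions of different scales.

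## 2 Estimating the Entropy Norm

### 2.1 The Basic Estimator

For now, assume that $m$ is a large power of two, $n\le m^3$, and $\lg m\le\Delta\le m$. Place a complete binary tree over the positions $1,\dots,m$. For an internal node $v$, let $L_v$ and $R_v$ be the sets of items occurring in its left and right halves. If $x\in R_v$ occurs $q$ times between the midpoint of $v$ and the end of the stream, put
$$w(v,x)=(q+1)\lg(q+1)-q\lg q\ \le\ \lg\big(e(q+1)\big).$$

**Lemma 2.1.** $F_H=\sum_v\sum_{x\in L_v\cap R_v}w(v,x)$.

*Proof.* Map each pair of consecutive occurrences of $x$ to their lowest common ancestor. This is a bijection onto the nodes $v$ with $x\in L_v\cap R_v$. Over these nodes, $q$ takes each of the values $1,\dots,m_x-1$ once, so the weights add up to $m_x\lg m_x$. □

Fix a rate $\rho\le1$ that is a power of two, with $1/\rho\le m^{O(1)}$. For each depth $0\le j<\lg m$, set
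$$\rho_j=\min\{1,(j+1)\rho\},\qquad e_j=4\lceil\lg(j+1)\rceil,$$
and let $k_j$ be the least power of two that is at least $\max\{1,\rho_jm2^{-j}\}$. Define
$$b_r=\lceil3\lg\Delta\rceil,\qquad b_{i-1}=\lceil\lg b_i\rceil+1\quad(2\le i\le r),\qquad b_0=0.$$
The $b_i$ are nondecreasing, $b_i\le2^{b_{i-1}}$ for $i\ge2$, and $b_1=O(\lg^{(r)}\Delta)$.

Each pair $(v,x)$, with $v$ at depth $j$, receives three independent hash values:

- a decision that $x$ is *sampled* at $v$, made with probability $\rho_j$;
- a uniform *bucket* in $[k_j]$;
- a uniform *fingerprint* of $e_j+b_r$ bits.

Its signature $\mathrm{sig}_i(v,x)$ consists of $v$, the bucket, and the first $e_j+b_i$ fingerprint bits. The last $b_r-b_{r-1}$ fingerprint bits come from a hash function $h_2$, and all other values come from an independent hash function $h_1$. Both functions are $(2\lg m+2)$-wise independent, so they take $O(\lg^2m)$ bits to store.

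> **Algorithm 1: Basic Estimator with Rate $\rho$**
>
> Start with empty tables $\mathcal T_1,\dots,\mathcal T_r$. When item $x$ arrives in pass $q$, do the following for each node $v$ above the current position at which $x$ is sampled. Let $i=2q-1$ in the left half of $v$, and $i=2q$ in the right half.
>
> 1. If $i=1$, insert $\mathrm{sig}_1(v,x)$ into $\mathcal T_1$.
> 2. If $2\le i\le r$ and $\mathrm{sig}_{i-1}(v,x)\in\mathcal T_{i-1}$, insert $\mathrm{sig}_i(v,x)$ into $\mathcal T_i$.
> 3. If $i=r+1$, let $d$ be the number of extensions of $\mathrm{sig}_{r-1}(v,x)$ in $\mathcal T_r$. Set $\chi(v,x)=1$ if $\mathrm{sig}_r(v,x)\in\mathcal T_r$. Set $\chi(v,x)=-1$ if $\mathrm{sig}_r(v,x)$ is among the $d$ lexicographically first extensions that are not in $\mathcal T_r$. Otherwise set $\chi(v,x)=0$. If $\chi(v,x)\ne0$ and $(v,x)$ has no counter, create one that counts this and all later occurrences of $x$.
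>
> Erase the entries of $\mathcal T_1$ belonging to $v$ when the first pass leaves $v$.
>
> **Output** $\hat F=\sum\chi(v,x)\,w(v,x)/\rho_{\mathrm{depth}(v)}$, summed over the counters.

**Lemma 2.2.** *Suppose $F_H\ge m/\Delta$. Let $S$ be the peak space of Algorithm 1, excluding the hash functions. There is an event $\mathcal E$ of probability $1-m^{-\omega(1)}$ such that*
$$\mathrm E\big[(\hat F-F_H)^2\mathbf 1_{\mathcal E}\big]=O(F_H/\rho),$$
$$\mathrm E[S\mathbf 1_{\mathcal E}]=O\big(\rho m\lg^{(r)}\Delta+\rho F_H\lg^2m+\lg m\lg\Delta\big).$$

*Proof.* Let $\mathcal E$ be the event that no bucket of any node $v$ receives $\lg m$ or more sampled items of $L_v$. It depends only on $h_1$. There are $O(m\lg m)$ buckets, each with expected load at most 1, and each fails with probability at most $1/(\lg m)!$. So $\mathcal E$ has the stated probability.

A *true match* is a sampled pair $(v,x)$ with $x\in L_v\cap R_v$. It enters every table and has $\chi=1$. A *false $i$-match* is a sampled pair $(v,y)$ such that $y$ occurs in only one half of $v$ and shares $\mathrm{sig}_i$ with a sampled item of the other half. At depth $j$ there are at most $m$ pairs $(v,y)$ with $y$ occurring in $v$. By pairwise independence,
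$$\mathrm E[\text{number of false $i$-matches at depth }j]\ \le\ m\rho_j\cdot\frac{m2^{-j}\rho_j}{k_j}\,2^{-e_j-b_i}\ \le\ \frac{m\rho_j}{(j+1)^4\,2^{b_i}}.\tag{1}$$

*Accuracy.* Write $\hat F=\hat F_1+\hat F_2$, where $\hat F_1$ comes from the true matches. By Lemma 2.1, $\mathrm E\hat F_1=F_H$. A term at depth $j$ has variance at most $w(v,x)^2/((j+1)\rho)$. An item of frequency $f\ge2$ has fewer than $f$ terms, and at most $2\sqrt f$ of them lie at depths below $\frac12\lg f$. Its total contribution to the variance is thus at most
$$\rho^{-1}\lg^2(ef)\,\big(2\sqrt f+2f/\lg f\big)=O(f\lg f/\rho).$$
Hence $\mathrm{Var}[\hat F_1]=O(F_H/\rho)$.

For $\hat F_2$, fix $h_1$ so that $\mathcal E$ holds. This determines which items insert into $\mathcal T_r$. For a sampled $y\in R_v\setminus L_v$, the sign $\chi(v,y)$ depends on $h_2(v,y)$ and on at most $\lg m$ values $h_2(v,x)$ with $x\in L_v$. We have $2d\le2\lg m\le2^{b_r-b_{r-1}}$. So, given the latter values, $\chi(v,y)$ is as likely to be $1$ as $-1$. No other term of $\hat F_2$ depends on $h_2(v,y)$, and therefore the terms are uncorrelated with mean zero. The case $\chi(v,y)=1$ is a false $r$-match, so (1) gives
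$$\mathrm E[\hat F_2^2\mathbf 1_{\mathcal E}]\le\sum_j\frac{2m\rho_j}{(j+1)^4\Delta^3}\cdot\frac{O(\lg^2m)}{\rho_j^2}=O\Big(\frac m{\rho\Delta}\Big)=O(F_H/\rho).$$

*Space.* Store each depth of each table sorted by bucket, with the bucket sizes in unary. Apart from the entries, this costs $O(\sum_jk_j)=O(\rho m+\lg m)$ bits. An entry of $\mathcal T_i$ at depth $j$ costs $O(j+b_i)$ bits, including the name of its node.

The expected number of true matches is at most $\rho\lg m\sum_x(m_x-1)_+\le\rho F_H\lg m$. Each costs $O(\lg m)$ bits in entries and counters. Every other entry of $\mathcal T_i$, for $i\ge2$, comes from a false $(i-1)$-match. By (1) and $b_i\le2^{b_{i-1}}$, these entries cost $O(\rho m)$ bits in expectation. On $\mathcal E$, the remaining counters cost $O(\rho m\Delta^{-3}\lg m)=O(\rho m)$ bits in expectation.

Finally, $\mathcal T_1$ holds one node per depth at a time, so it needs no node names. Let $N_v$ be the number of sampled items of $L_v$. At depth $j$,
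$$\mathrm E\big[(\max_vN_v-1)_+^2\big]\le\sum_v\mathrm E[N_v(N_v-1)]\le2^j(\rho_jm2^{-j})^2 .$$
Thus $\mathrm E[\max_vN_v]\le1+(j+1)\rho m2^{-j/2}$. Multiplying by $e_j+b_1+1$ and summing over $j$ gives $O(\rho mb_1+\lg m\lg\Delta)$. □

### 2.2 The Final Estimator

The right rate depends on $F_H$, so we try several rates at once.

**Theorem 2.3.** *For every fixed $p$ there is $c>0$ such that, for $1\le\Delta\le c\varepsilon^2m$, there is a $p$-pass $(\varepsilon,\Delta)$-estimator for arbitrarily ordered streams that uses*
$$O\big(\varepsilon^{-2}(\Delta\lg^{(2p-1)}\Delta+\lg^2m)+\lg n\big)$$
*bits, including its random seeds.*

*Proof.* We may assume that $m$ is large. Round it up to a power of two, which at most doubles $\Delta$. Hash the universe to $[m^3]$ with a pairwise independent function. This takes $O(\lg mn)$ bits and is injective on the stream with probability $1-O(1/m)$. If $\lg m>c\varepsilon^2m$, we can store the whole hashed stream. Otherwise we may replace $\Delta$ by $\max\{\Delta,\lg m\}$ without affecting the bound.

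Let $C$ be a large constant. For $F>0$, let $\rho(F)$ be the least power of two that is at least $C/(\varepsilon^2F)$. Run Algorithm 1 for each power of two from $\rho(m\lg m)$ to $\rho(m/\Delta)$, with shared hash functions. There are $O(\lg\Delta)$ copies, and all rates are at most 1 if $c$ is small. One of the rates is $\rho^*=\rho(F_H)$.

By Lemma 2.2, the copy with rate $\rho$ has error above $\varepsilon F_H$ with probability $O(1/(\varepsilon^2\rho F_H))+m^{-\omega(1)}$. Summing a geometric series, all copies with $\rho\ge\rho^*$ are accurate with probability at least $0.9-o(1)$.

On the events $\mathcal E$, the peak spaces of the copies with $\rho\le\rho^*$ have expected sum at most
$$B=O\big(\varepsilon^{-2}(\Delta\lg^{(r)}\Delta+\lg^2m)\big),$$
where we used $\lg m\lg^2\Delta=O(\lg^2m+\Delta)$. Whenever an update would take the total space above $10B$, discard the surviving copy of highest rate. At the end, report the output of the surviving copy of highest rate. By Markov's inequality, the copy with rate $\rho^*$ survives with probability at least $0.9-o(1)$. The output is therefore accurate with probability at least $0.8-o(1)$. □

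## 3 Lower Bound for Randomly Ordered Streams

An $s$-bit algorithm here is an automaton with $2^s$ states. Its transitions may depend on the pass number and on a random string that is not charged to its space.

**Theorem 3.1.** *For every fixed $p$ there are constants $\Delta_0,c>0$ with the following property. If $\Delta_0\le\Delta\le c\varepsilon^2m$ and $n\ge m\Delta$, then every $p$-pass $(\varepsilon,\Delta)$-estimator for random-order streams uses $\Omega(\varepsilon^{-2}\Delta\lg^{(2p-1)}\Delta)$ bits.*

We describe streams by matrices. Let $V$ be a finite set of items, and let $X\in\{0,1\}^{V\times[T]}$ have independent Bernoulli$(\theta)$ entries. The stream lists, for $t=1,\dots,T$, the items $u$ with $X^u_t=1$ in increasing order. For a row $u$ and a set $B\subseteq\mathbb R$, put
$$\psi^u_t=\frac{\theta-X^u_t}{1-\theta},\qquad Z^u_B=\prod_{t\in B\cap[T]}(1+\psi^u_t).$$
Thus $Z^u_B$ is the indicator that $u$ is absent from the columns in $B$, scaled to have mean 1. Grouping monomials by their first and last factors, define
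$$G^u\ :=\ Z^u_{[T]}-1-\sum_t\psi^u_t\ =\ \sum_{t<t'}\psi^u_t\,Z^u_{(t,t')}\,\psi^u_{t'}.\tag{2}$$

The theorem rests on the following bound, which depends on neither $|V|$ nor $T$.

**Lemma 3.2.** *Let $\theta T\le\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $p$. If $a\in\{0,1\}$ is the output of a deterministic $p$-pass $s$-bit algorithm on this stream, then*
$$\Big|\mathrm E\Big[a\sum_{u\in V}G^u\Big]\Big|=O\left(\sqrt{\frac{\lambda s}{\lg^{(r)}(1/\lambda)}}\right).$$

### 3.1 The Hard Streams

*Proof of Theorem 3.1.* Let $\nu=16/\Delta$ and $U=\lfloor m/(2\nu)\rfloor\le n$. Let $\sigma_0=1/(1+16\varepsilon)\ge1/5$. For $\sigma\in[\sigma_0,1]$, put each item of $[U]$ in $V$ independently with probability $\sigma$, and draw $X$ with $\theta=\nu/(\sigma T)$.

Let $T\to\infty$. With probability tending to 1, no column contains two 1s. Given this event and the frequencies, all orders of the stream are equally likely. The stream therefore converges in total variation to a random-order stream with independent frequencies, each of which is Poisson$(\nu/\sigma)$ with probability $\sigma$ and zero otherwise.

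In the limit, the length has mean $U\nu\in[m/4,m/2]$ and variance $O(m)$. If $N$ is Poisson$(x)$, then $\mathrm E[N\lg N]=x\phi(x)$, where $\phi(x)=\mathrm E\lg(N+1)$. We have $\phi(0)=0$ and
$$\phi'(x)=\mathrm E\lg\frac{N+2}{N+1}\in[\tfrac12,1]\qquad(0\le x\le\tfrac12).$$
So $F_H$ has mean $\mu_\sigma=U\nu\,\phi(\nu/\sigma)$, with
$$\mu_1\ge2m/\Delta,\qquad\mu_{\sigma_0}\ge(1+8\varepsilon)\mu_1 .$$
Its variance is $O(U\nu^2)=O(\mu_1)$. If $c$ is small, Chebyshev's inequality shows that, with probability at least $0.99$, the length is at most $m$ and $|F_H-\mu_\sigma|\le\varepsilon\mu_1$. The promise $F_H\ge m/\Delta$ then holds.

Let $a=1$ when the estimate exceeds $(1+3\varepsilon)\mu_1$. Since $(1+\varepsilon)^2<1+3\varepsilon<(1-\varepsilon)(1+7\varepsilon)$, the values of $\mathrm E[a]$ at $\sigma=1$ and $\sigma=\sigma_0$ differ by at least $1/4$ for some large $T$. Fix this $T$, and fix the algorithm's random string so that the difference persists.

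Let $a_V$ be the mean of $a$ given $V$. For $u\in V$, we have
$$a_{V\setminus\{u\}}=\mathrm E[aZ^u_{[T]}\mid V],\qquad\theta\,\frac{\partial a_V}{\partial\theta}=-\mathrm E\Big[a\sum_{u\in V}\sum_t\psi^u_t\ \Big|\ V\Big].$$
Since $d\theta/d\sigma=-\theta/\sigma$, it follows that
$$\frac{d}{d\sigma}\mathrm E[a]=\frac1\sigma\,\mathrm E\Big[\sum_{u\in V}(a_V-a_{V\setminus\{u\}})-\theta\,\frac{\partial a_V}{\partial\theta}\Big]=-\frac1\sigma\,\mathrm E\Big[a\sum_{u\in V}G^u\Big].$$
Apply Lemma 3.2 for each $V$, with $\lambda=5\nu$, and integrate over $[\sigma_0,1]$. This gives
$$\frac14\le O\left(\varepsilon\sqrt{\frac{s}{\Delta\lg^{(r)}\Delta}}\right),$$
which is the claimed bound. □

### 3.2 A Lemma on Two-Party Protocols

Suppose Alice and Bob hold independent inputs and alternately send $r$ messages, with transcript $W$. Their inputs remain independent given any prefix of $W$, and a message does not change the conditional law of the listener's input.

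Let $x$ be a function of Alice's input, and let $A\in\{0,1\}$ be a function of $x$ with $\mathrm E A\le\eta$. Let $f,f'$ be mean-zero functions of $x$ with $|f|\le4(A+\eta)$ and $|f'|\le2$. Let $y,B,g,g'$ satisfy the same conditions for Bob. Define
$$D(f',g')=\mathrm E[ff']\,\mathrm E[gg']-\mathrm E\big[\mathrm{Cov}(f,f'\mid W)\,\mathrm{Cov}(g,g'\mid W)\big].$$

**Lemma 3.3.** *If $\eta$ is smaller than a constant depending on $r$, then*
$$|D(f',g')|=O\Big(\frac{\eta}{\lg^{(r)}(1/\eta)}\big(I(A;W)+I(B;W)\big)+\eta^{9/8}\big(I(x;W)+I(y;W)\big)\Big).$$

*Proof.* A bar denotes expectation given $W$. Put $\alpha=\bar A+\eta$ and $\beta=\bar B+\eta$. Conditional independence gives $\mathrm E[ff']\,\mathrm E[gg']=\mathrm E[\overline{ff'}\;\overline{gg'}]$, so
$$D=\mathrm E\big[\bar f\,\bar f'\;\overline{gg'}+\mathrm{Cov}(f,f'\mid W)\,\bar g\,\bar g'\big].$$
The integrand is $O(|\bar f\bar f'|\beta+|\bar g\bar g'|\alpha)$, and this in turn is $O(\alpha\beta)$. We split the expectation into two cases.

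CASE 1: $\max\{\alpha,\beta\}\le\eta^{3/4}$. Let $\pi$ and $\pi_W$ be the prior and posterior laws of $x$. Let $\kappa$ be the Kullback–Leibler divergence of $\pi_W$ from $\pi$, so that $\mathrm E\kappa=I(x;W)$. Recall that $\sum(\sqrt{\pi_W}-\sqrt\pi)^2\le\kappa$. By Cauchy–Schwarz,
$$|\bar f|=\Big|\sum(\pi_W-\pi)f\Big|\le\sqrt{2\kappa\,\big(\overline{f^2}+\mathrm Ef^2\big)}=O(\sqrt{\kappa\alpha}).$$
In the same way $|\bar f'|=O(\sqrt\kappa)$. Hence $|\bar f\bar f'|\beta=O(\eta^{9/8}\kappa)$. With the symmetric bound for Bob, this case contributes the second term of the lemma.

CASE 2: $\max\{\alpha,\beta\}>\eta^{3/4}$. Define
$$\tau_r=\eta^{-1/4},\qquad\tau_{i-1}=\sqrt{\lg\tau_i}\quad(2\le i\le r),\qquad\tau_0=2.$$
For small $\eta$ these numbers increase with $i$, $\tau_1\ge30$, and $\lg\tau_1\ge\frac14\lg^{(r)}(1/\eta)$. Also $\tau_{i-1}/\lg\tau_i\le2/\lg\tau_1$ for every $i\ge1$.

Let $\alpha_i,\beta_i$ be defined like $\alpha,\beta$, using only the first $i$ messages. The product $\alpha_i\beta_i$ is the conditional mean of $(A+\eta)(B+\eta)$, so it is a martingale. Let $E_i$ be the event that $i$ is the first index with $\max\{\alpha_i,\beta_i\}>\tau_i\eta$. The events $E_1,\dots,E_r$ cover Case 2.

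Suppose Alice sends message $i$. On $E_i$ we have $\beta_i=\beta_{i-1}\le\tau_{i-1}\eta$, and so $\alpha_i>\tau_i\eta$. The posterior probability of $A=1$ is then $q\ge\alpha_i/2$. The divergence of this posterior from the prior is at least $q\lg(q/(e\eta))\ge\frac14\alpha_i\lg\tau_i$. Therefore
$$\mathrm E[\alpha\beta\mathbf 1_{E_i}]=\mathrm E[\alpha_i\beta_i\mathbf 1_{E_i}]\le\tau_{i-1}\eta\cdot\frac{4I(A;W)}{\lg\tau_i}\le\frac{8\eta\,I(A;W)}{\lg\tau_1}.$$
Bob's messages are symmetric. Summing over $i$ gives the first term. □

### 3.3 Combining the Scales

We will use the following standard fact.

$(*)$ If $P$ and $Q$ are independent given $C$, then $I(P;W\mid C)\le I(P;W\mid C,Q)$.

*Proof of Lemma 3.2.* We may assume $V\neq\emptyset$. Write $\Lambda=\lg^{(r)}(1/\lambda)$, and let $X_B$ denote the columns in $B$. Norms and inner products are taken in $L^2$ over the choice of $X$.

STEP 1: A RANDOM GRID. Let $h=\lceil\lg4T\rceil$. Choose $\xi$ uniformly in $[0,1)$ and set $\ell_j=2^{h+\xi-j}$ for $0\le j\le h$, so that $1\le\ell_j<16T$. Then choose $\zeta$ uniformly in $[0,\ell_0)$. The *nodes* are the intervals $(\zeta+i\ell_j,\ \zeta+(i+1)\ell_j]$, $i\in\mathbb Z$, that meet $[T]$. A node $v$ has quarters $v_1,v_2,v_3,v_4$, from left to right. The terms of (2) with $t\in v_1$ and $t'\in v_3$ add up to
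$$G^u_v=(Z^u_{v_1}-1)\,Z^u_{v_2}\,(Z^u_{v_3}-1).$$
For $t<t'$ in $[T]$, the expected number of nodes with $t\in v_1$ and $t'\in v_3$ is
$$\int_0^{h+1}\Big(\tfrac14-\big|(t'-t)2^{-z}-\tfrac12\big|\Big)_+dz=\int_{1/4}^{3/4}\Big(\tfrac14-\big|y-\tfrac12\big|\Big)\frac{dy}{y\ln2}=:c_0 ,$$
a positive constant that does not depend on $t$ or $t'$.

Independently, choose a uniformly random sequence of $k=\lceil|V|/2\rceil$ distinct rows, and call them $1,\dots,k$. Let $\Gamma=\sum_{u\le k}\sum_vG^u_v$. Averaged over the grid and the rows, $\Gamma$ equals $(c_0k/|V|)\sum_{u\in V}G^u$. It therefore suffices to bound the average of $|\mathrm E[a\Gamma]|$. We keep the grid and the rows fixed until Step 5.

For a node of length $\ell$, put $\eta_v=2\theta\ell\le32\lambda$. The node contains at most $2\ell$ columns. So an item occurs in it with probability at most $\eta_v$, and $Z^u_B\in\{0\}\cup[1,1+2\eta_v]$ for $B\subseteq v$.

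STEP 2: A PROTOCOL AT EACH NODE. Let $L=v_1\cup v_2$ and $R=v_3\cup v_4$, and let $O_v$ be the columns outside $v$. Let $W_v$ list the algorithm's states at the midpoint of $v$ in all $p$ passes, and at the right end of $v$ in the first $p-1$ passes. Given $O_v$, this is the transcript of an $r$-message protocol in which Alice holds $X_L$ and Bob holds $X_R$.

For $u\le k$, let $X_L^{<u}$ be rows $1,\dots,u-1$ of $X_L$, and let $X_R^{>u}$ be rows $u+1,\dots,k$ of $X_R$. Put
$$\mathcal C=(O_v,X_L^{<u},X_R^{>u}),\qquad f=(Z^u_{v_1}-1)Z^u_{v_2},\qquad g=Z^u_{v_3}-1,$$
so that $G^u_v=fg$. Define the *residual*
$$Y^u_v=\big(f-\mathrm E[f\mid\mathcal C,W_v]\big)\big(g-\mathrm E[g\mid\mathcal C,W_v]\big).$$
Because $X_L$ and $X_R$ are independent given $(O_v,W_v)$, the first factor depends only on $O_v$, $W_v$ and rows $1,\dots,u$ of $X_L$. Likewise, the second depends only on $O_v$, $W_v$ and rows $u,\dots,k$ of $X_R$. The residual has two properties.

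(a) *It is orthogonal to every function of $(O_v,W_v,X_L^{<u},X_R)$, and to every function of $(O_v,W_v,X_L,X_R^{>u})$.* Under either conditioning, one factor is fixed and the other has mean zero.

(b) *It is determined by $X_v$ and the $p$ states in which the algorithm enters $v$.* Given $(O_v,W_v)$, the law of $X_L$ is its prior law, conditioned on carrying the $p$ entering states to the $p$ midpoint states. The law of $X_R$ is described in the same way by the first $p-1$ passes. All the states involved are determined by $X_v$ and the entering states.

STEP 3: ORTHOGONALITY. The output $a$ is a function of $(O_v,W_v,X_R)$. By (a), it is orthogonal to every residual, so
$$|\mathrm E[a\Gamma]|\le\Big\|\Gamma-\sum_{v,u}Y^u_v\Big\|.\tag{3}$$

The residuals are also orthogonal to one another. For $Y^u_v$ and $Y^{u'}_v$ with $u'<u$, this follows from the first part of (a). Given two distinct nodes, name them $v$ and $v'$ so that $v'$ lies inside $L$, inside $R$, or to the left of $v$. By (b), $Y^{u'}_{v'}$ is then a function of $(O_v,W_v,X_L)$, of $(W_v,X_R)$, or of $(O_v,W_v)$, respectively. In each case (a) applies.

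The $G^u_v$ are mutually orthogonal as well. Different rows are independent. Within a row, a node $v'$ as above misses one half of $v$, and both $f$ and $g$ have mean zero.

It remains to compute $\langle\Gamma,Y^u_v\rangle$. By (a), the terms from other rows contribute nothing, and neither do the nodes that miss $L$ or $R$. The node $v$ contributes $\langle fg,Y^u_v\rangle=\|Y^u_v\|^2$.

Now let $v'$ be a proper ancestor of $v$, and drop the superscript $u$. Expanding the product writes $G_{v'}$ as a signed sum of four terms $Z_B$, where each $B$ is a union of quarters of $v'$. Each of $L$ and $R$ lies within a single quarter of $v'$. Hence either $B$ misses one of them, and the term is orthogonal to $Y_v$, or $Z_B=Z_{B\setminus v}Z_LZ_R$. It follows that $\langle G_{v'},Y_v\rangle=\langle\gamma_{v'}Z_LZ_R,Y_v\rangle$, where
$$\gamma_{v'}=\begin{cases}
Z_{(v'_1\cup v'_2)\setminus v}\,(Z_{v'_3}-1)&\text{if }v\subseteq v'_1\text{ or }v=v'_1\cup v'_2,\\
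(Z_{v'_1}-1)\,Z_{v'_2\setminus v}\,(Z_{v'_3}-1)&\text{if }v\subseteq v'_2,\\
(Z_{v'_1}-1)\,Z_{(v'_2\cup v'_3)\setminus v}&\text{if }v\subseteq v'_3,\\
0&\text{otherwise.}
\end{cases}$$

Let $\gamma=\sum_{v'}\gamma_{v'}$. This is a mean-zero function of $O_v$, and we claim that $|\gamma|\le5$. If $u$ is absent from $v'\setminus v$, then $|\gamma_{v'}|\le4\eta_{v'}$, and such terms total at most $256\lambda\le1$. Let $v^*$ be the smallest ancestor, if there is one, for which $u$ occurs in $v^*\setminus v$. This node and its parent contribute at most 2 each. Every higher ancestor contains $v^*$ within one quarter, so its coefficient is zero. This proves the claim.

STEP 4: APPLYING LEMMA 3.3. Expanding the square, Step 3 gives
$$\Big\|\Gamma-\sum_{v,u}Y^u_v\Big\|^2=\sum_{v,u}\Big(\|G^u_v\|^2-\|Y^u_v\|^2-2\langle\gamma Z_LZ_R,Y^u_v\rangle\Big).$$
Fix $v$ and $u$, and condition on $\mathcal C$. We are in the setting of Lemma 3.3 with $\eta=\eta_v$, $x=X^u_L$ and $y=X^u_R$. The bits $A$ and $B$ indicate whether $u$ occurs in $v_1$ and in $v_3$. Write $D_{\mathcal C}$ for the quantity $D$ under this conditioning. Then
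$$\|G^u_v\|^2-\|Y^u_v\|^2=\mathrm E[D_{\mathcal C}(f,g)],$$
$$\langle\gamma Z_LZ_R,Y^u_v\rangle=-\mathrm E[\gamma\,D_{\mathcal C}(Z_L-1,Z_R-1)].$$
The second identity holds because $\mathrm E\gamma=0$ and the first term in the definition of $D_{\mathcal C}$ does not depend on $\mathcal C$. Since $|\gamma|\le5$ and $\eta_v\le32\lambda$, Lemma 3.3 yields
$$\Big\|\Gamma-\sum_{v,u}Y^u_v\Big\|^2=O(\Sigma_1/\Lambda+\Sigma_2),\tag{4}$$
where
$$\Sigma_1=\sum_{v,u}\eta_v\big(I(X^u_{v_1};W_v\mid\mathcal C)+I(X^u_{v_3};W_v\mid\mathcal C)\big),$$
$$\Sigma_2=\sum_{v,u}\eta_v^{9/8}\big(I(X^u_L;W_v\mid\mathcal C)+I(X^u_R;W_v\mid\mathcal C)\big).$$

By $(*)$ and the chain rule,
$$\sum_uI(X^u_L;W_v\mid\mathcal C)\le\sum_uI(X^u_L;W_v\mid O_v,X_R,X_L^{<u})\le rs,$$
and the same bound holds for $R$. There are $O(T/\ell_j)$ nodes of length $\ell_j$, so
$$\Sigma_2=O\Big(s\sum_j\frac T{\ell_j}(\theta\ell_j)^{9/8}\Big)=O(\lambda^{9/8}s)=O(\lambda s/\Lambda).\tag{5}$$

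STEP 5: ALL SCALES SHARE ONE MEMORY. Bounding $\Sigma_1$ in the same way would lose a factor of $h$. To avoid this, we use the gap between $v_1$ and the end of $L$, and between $v_3$ and the end of $R$.

For real $z$, let $M_z$ be the $p$ states reached after reading the columns $t\le z$, one state from each pass. For a set of rows $P$ and a row $u\notin P$, define
$$J_j(z,u,P)=I\big(X^u_{(z-\ell_j/2,\ z-\ell_j/4]}\,;\,M_z\ \big|\ X_{\le z-\ell_j/2},\ X_{>z},\ X^P\big),$$
where $X^P$ denotes the rows in $P$ in full.

Let $v$ have length $\ell_j$ and midpoint $z$. Given all columns outside $L$, the transcript $W_v$ is a function of $M_z$. So $(*)$ gives
$$I(X^u_{v_1};W_v\mid\mathcal C)\le J_j(z,u,\{1,\dots,u-1\}).$$
In the same way, if $z$ is the right end of $v$, then
$$I(X^u_{v_3};W_v\mid\mathcal C)\le J_j(z,u,\{u+1,\dots,k\}).$$

Fix $\xi$, $z$ and $P$. The rows are independent, so by $(*)$ and the chain rule,
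$$\sum_{u\in V\setminus P}J_j(z,u,P)\le I\big(X_{(z-\ell_j/2,\ z-\ell_j/4]}\,;\,M_z\ \big|\ X_{\le z-\ell_j/2},X_{>z},X^P\big).$$
As $j$ increases, the intervals on the right are consecutive. A second use of the chain rule gives
$$\sum_j\sum_{u\in V\setminus P}J_j(z,u,P)\le H(M_z)\le ps.\tag{6}$$

We now average over the sequence of rows. Given the set $P$ of rows preceding a position, the row in that position is uniform among $|V\setminus P|\ge k$ rows. By (6), it contributes at most $ps/k$ on average, summed over all $j$. The $k$ positions thus contribute at most $ps$ in total. The same holds when $P$ is the set of rows following the position.

Finally we average over $\zeta$. The midpoints of the grid intervals of length $\ell_j$ form a uniformly shifted lattice of spacing $\ell_j$, and so do their right ends. Since $\eta_v=2\theta\ell_j$, each sum over nodes is on average at most $2\theta$ times an integral over $z$. The integrand vanishes outside $[0,9T]$. The average of $\Sigma_1$ is therefore at most
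$$2\cdot2\theta\cdot9T\cdot ps=O(\lambda s).$$

With (4) and (5), this shows that the square of the right side of (3) has average $O(\lambda s/\Lambda)$. Jensen's inequality and Step 1 complete the proof. □

**Remark.** The algorithm's last message out of the right half of a node is never included in $W_v$, because it cannot reach the left half again. This is why the bound has $2p-1$ logarithms rather than $2p$.

## 4 Conclusions

For a fixed number of passes, with $\lg^2m\le\Delta\le c\varepsilon^2m$ and $m\Delta\le n\le m^{O(1)}$, estimating the entropy norm takes $\Theta(\varepsilon^{-2}\Delta\lg^{(2p-1)}\Delta)$ bits, in both adversarial and random order. Our two bounds need not match when $\Delta<\lg^2m$ or when the universe is much smaller than $m\Delta$. We have also not tracked how the constants grow with $p$. It would be interesting to determine the random-order complexity when the number of passes grows with $\Delta$.
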